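# A Logarithmic Approximation Guarantee for Randomly Started KPALM

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Reformulation and Mathematical Tools
3 Clustering: The Delocalized Case
4 Clustering: The Sub-Gaussian Case
5 Back to KMEANS

## 1 Introduction

Center-based clustering seeks $k$ centers that represent a dataset $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$, where $2\le k<m$ and repetitions are allowed. For the squared Euclidean distance, the goal is to minimize
$$F(x)=\sum_{i=1}^m\min_{1\le l\le k}\|x^l-a^i\|^2 .$$
In practice one runs a local method from a random start. We recall three such methods.

(i) KMEANS alternates between nearest-center assignment and averaging. With the seeding of KMEANS++, its expected cost is within a factor $O(\log k)$ of the optimum [3].

(ii) Hartigan's method moves one point at a time, whenever the move lowers the cost of the partition.

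(iii) KPALM, introduced in [1] (see also [13]), keeps a soft assignment of each point and adds a proximal term with parameter $\alpha$ to the assignment step. In [1] the initial soft assignment is drawn at random.

In [1] the proximal term serves to prove convergence to a critical point. The experiments there suggest something more: KPALM reaches lower objective values than KMEANS and depends less on its start. We ask whether this can be proved. *Do the proximal term and the random soft start guarantee anything about the quality of the clustering?*

We measure quality by the between-cluster variance $V$, which is the cost saved per point relative to using a single cluster. Its maximum is denoted by $V^*$. Maximizing $V$ is equivalent to minimizing $F$. Ratios of $V$, however, remain informative for noisy high-dimensional data, where every partition may have cost $(1+o(1))\min F$.

Call a dataset *delocalized* if no small fraction of its points carries a noticeable part of the largest directional variance (Assumption 1). Fix $k$, and consider delocalized datasets whose covariance has a gap of fixed relative size somewhere in the upper half of its spectrum. We obtain the following worst-case values of $V/V^*$, each holding with high probability over the start.

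| Method | Fraction of $V^*$ attained |
|---|---|
| KPALM with a large constant $\alpha$ | $\Theta(1/\log m)$ |
| KPALM with $\alpha$ halved at every step | $\exp(-\Theta(\sqrt{\log m}))$ |
| KMEANS from the same soft start | at most $m^{-1/4+o(1)}$ |
| KMEANS or KMEANS++ seeded at data points, even if followed by Hartigan's method | at most $m^{-1+o(1)}$ |

The guarantees hold for every $k$. The examples that bound the first three rows from above use $k=2$. The third row shows that the soft start alone is not enough.

The guarantee extends to samples from any sub-Gaussian distribution, in any dimension, without any separation. There KPALM attains $V\ge cV^*/\log^3m$. For mixtures of Gaussians with a common spherical covariance and weights bounded below, it attains $V\ge cV^*/\log m$.

The closest earlier work is that of Lederman et al. [9]. For a two-component isotropic Gaussian mixture in very high dimension, they show that almost every partition is a fixed point of KMEANS, while Hartigan's method has no incorrect fixed point. Random starts for the symmetric mixture of two Gaussians were analyzed in [10] for KMEANS, and in [16] for EM when $m\gtrsim n\log^3n$. These results are tied to a specific mixture model. KPALM is projected gradient ascent on a convex function, and the general theory of that method gives stationarity [5]. Approximation guarantees for related quadratic problems are available through eigenvector computations [4]. We know of no earlier bound on the quality of the output of KPALM.

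Our proof borrows three ideas.

- Small progress forces small movement [7].
- The bad starting points form a thin set, as one sees by comparing two trajectories [6].
- Growth under a perturbed symmetric operator can be controlled through a Rayleigh quotient [2].

It is also known that gradient methods with a very small start imitate the power method [15]. Here the start is not small, and the projection is active throughout the run. The main work is to show that the projection cannot suppress the growth.

**Outline of the paper.** Section 2 rewrites KPALM in terms of $V$ and proves a lemma on perturbed power steps. Section 3 proves the main guarantee, and Section 4 applies it to random samples. Section 5 gives the comparison with KMEANS and the sharpness results. We make no attempt to optimize constants.

## 2 Reformulation and Mathematical Tools

### 2.1 KPALM and the Between-Cluster Variance

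Let $\Delta$ be the unit simplex in $\mathbb R^k$. Put $d^i(x)=(\|x^l-a^i\|^2)_{l=1}^k$ and $H(w,x)=\sum_i\langle w^i,d^i(x)\rangle$ for $w\in\Delta^m$. We use the same proximal parameter for all points.

> **KPALM.** Given $(w(0),x(0))$ and $\alpha(t)>0$, compute for $t=0,1,\dots$
> $$w^i(t+1)=P_\Delta\Big(w^i(t)-\frac{d^i(x(t))}{\alpha(t)}\Big),\qquad x^l(t+1)=\frac{\sum_iw^i_l(t+1)a^i}{\sum_iw^i_l(t+1)} .$$

An empty cluster keeps its previous center. The method commutes with translations, so we assume $\sum_ia^i=0$. Let $D=\operatorname{diam}\mathcal A>0$ and
$$Q=\Big(\tfrac1m\langle a^i,a^j\rangle\Big)_{i,j=1}^m,\qquad \Sigma_S=\frac1m\sum_{i\in S}a^i(a^i)^T,\qquad \Sigma=\Sigma_{\{1,\dots,m\}} .$$
The matrices $Q$ and $\Sigma$ have the same nonzero eigenvalues. The largest one, $\lambda$, is at most $D^2$.

For arrays indexed by the data points we use the normalized inner product $\langle z,z'\rangle_m=\frac1m\sum_i\langle z^i,z'^i\rangle$ and its norm $\|\cdot\|_m$. An $m\times m$ matrix acts on $z\in\mathbb R^{mk}$ through the columns $z_l=(z^i_l)_{i=1}^m$. Define
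$$p_l(w)=\frac1m\sum_iw^i_l,\qquad x^l(w)=\frac1{mp_l(w)}\sum_iw^i_la^i,\qquad V(w)=\sum_{l:\,p_l(w)>0}p_l(w)\|x^l(w)\|^2,$$
and $V^*=\max_{\Delta^m}V$. Expanding the squares gives
$$\min_xH(w,x)=m(\operatorname{tr}Q-V(w)).\tag{2.1}$$
Hence $V$ is convex and $\min F=m(\operatorname{tr}Q-V^*)$. Assigning each point to its nearest center never decreases $V$, so our lower bounds on $V$ also hold for the resulting hard partitions.

**Lemma 2.1 (Sufficient increase).** *We have $V^*\le k\lambda$, and for all $t\ge1$,*
$$\alpha(t)\|w(t+1)-w(t)\|_m^2\le V(w(t+1))-V(w(t)).$$

*Proof.* Each term of $V$ equals $\langle w_l,Qw_l\rangle_m/p_l$, and $\|w_l\|_m^2\le p_l$. This gives the first claim. The variational inequality of the projection yields
$$\alpha(t)\|w^i(t+1)-w^i(t)\|^2\le\langle d^i(x(t)),w^i(t)-w^i(t+1)\rangle .$$
Sum over $i$ and use (2.1), noting that $x(t)$ minimizes $H(w(t),\cdot)$. □

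### 2.2 A Perturbed Power Step

**Lemma 2.2 (Stability of the Rayleigh quotient).** *Let $0\preceq N\preceq I$ be a symmetric operator, and put $\nu(f)=\langle f,Nf\rangle/\|f\|^2$. Suppose that $\nu(f)\ge\frac12$, $h>0$ and $\|r\|\le\kappa\|f\|$ with $\kappa\le\frac16$. Then $f'=f+h(Nf+r)$ satisfies:*

*(i) $\|f'\|\ge(1+h/3)\|f\|$;*

*(ii) $\nu(f')\ge\nu(f)-9\kappa^2\min\{1,\log(1+h/3)\}$;*

*(iii) $\nu(f')\ge\nu(f)$ if the distance from $\nu(f)$ to the spectrum of $N$ is at least $\kappa$.*

*Proof.* Let $\|f\|=1$ and $\nu=\nu(f)$. Item (i) follows from $\|f'\|\ge\langle f',f\rangle\ge1+h(\nu-\kappa)$.

Put $B=N-\nu I$ and $v=Bf+r$, so that $f'=(1+h\nu)f+hv$. We have $\langle f,Bf\rangle=0$, $B\succeq-\nu I$ and $2\langle Bf,v\rangle=\|Bf\|^2+\|v\|^2-\|r\|^2$. Therefore
$$(\nu(f')-\nu)\|f'\|^2=2h(1+h\nu)\langle Bf,v\rangle+h^2\langle v,Bv\rangle\ge h(1+h\nu)\big(\|Bf\|^2-\kappa^2\big).$$
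Since $\|Bf\|$ is at least the distance from $\nu$ to the spectrum, this proves (iii). For (ii), use (i) and
$$\frac{h(1+h)}{(1+h/3)^2}\le9\,\frac{h/3}{1+h/3}\le9\min\{1,\log(1+h/3)\}.\qquad□$$

## 3 Clustering: The Delocalized Case

### 3.1 Assumptions and Localization

Let $\gamma$ be the greatest length of an open subinterval of $[\frac12,1]$ that contains no eigenvalue of $\Sigma/\lambda$. Set
$$\eta=10^{-4}\max\{\gamma,(\log m)^{-1/2}\}.$$
We do not require a lower bound on $\gamma$. A larger $\gamma$ only makes the next assumption easier to satisfy.

**Assumption 1 (Delocalization).** *For some $\delta\in(0,\eta]$, we have $\|\Sigma_S\|\le\eta\lambda$ whenever $|S|\le\delta m$.*

Conditions of this type are familiar in robust statistics [14]. Proposition 5.4 shows that the assumption cannot be dropped.

**Assumption 2 (The start).** *The point $w(0)$ is uniform on $\Delta^m$, and $x(0)\in Conv(\mathcal A)^k$ is independent of it. The parameters depend only on the data and satisfy $\alpha(0)\ge24k^3D^2/\delta$ and $\sum_t1/\alpha(t)=\infty$.*

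This covers the initialization of [1], with a larger $\alpha(0)$ than in the experiments there.

Put $h_t=2k\lambda/\alpha(t)$. Let $T$ be the smallest integer such that
$$\prod_{t=1}^{T-1}(1+h_t/3)\ge m^2,\tag{3.1}$$
and define
$$\tau=\sum_{t=1}^{T-1}\frac1{\alpha(t)},\qquad b=\frac{\delta}{24k^2},\qquad V_0=\frac{\delta b^2}{4\tau}.$$
Taking logarithms in (3.1) shows that $\tau\ge1/(k\lambda)$.

We condition on $x(0)$. Let $E$ be the set of starts $w(0)\in\Delta^m$ with the following three properties.

(E1) At most $\delta m/4$ indices $i$ satisfy $\min_lw^i_l(0)\le3b$.

(E2) $|p_l(w(0))-1/k|\le b$ for all $l$.

(E3) $V(w(T))\le V_0$.

The first two properties are typical, and the third describes failure. Our goal is to show that $E$ has small volume. We will work in the convex set
$$U=\{w\in\Delta^m:\ V(w)\le V_0,\ \ |p_l(w)-1/k|\le3b\ \text{ for all }l\}.$$

**Proposition 3.1 (Few points reach the boundary).** *If $w(0)\in E$, then $w(1),\dots,w(T)\in U$. Moreover, for all but at most $\delta m/2$ indices $i$, every coordinate of $w^i(0),\dots,w^i(T)$ is positive.*

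*Proof.* The first step satisfies
$$\|w^i(1)-w^i(0)\|\le\sqrt kD^2/\alpha(0),\tag{3.2}$$
which is at most $b$. Let $\ell_i=\sum_{t=1}^{T-1}\|w^i(t+1)-w^i(t)\|$. The Cauchy–Schwarz inequality and Lemma 2.1 give
$$\frac1m\sum_i\ell_i^2\le\tau V(w(T))\le\frac{\delta b^2}4 .$$
Thus at most $\delta m/4$ indices have $\ell_i>b$. Together with (E1), this proves the second claim. The average of the $\ell_i$ is at most $b$, so (E2) gives $|p_l(w(t))-1/k|\le3b$. Finally, $V(w(t))$ is nondecreasing for $t\ge1$. □

Derivatives of $V$ are taken with respect to $\langle\cdot,\cdot\rangle_m$. Write $M=Q/\lambda$.

**Lemma 3.1.1 (The Hessian on $U$).** *For $w\in U$ we have*
$$(\nabla V(w))^i_l=\|a^i\|^2-d^i_l(x(w)),\qquad\Big\|\frac{\nabla^2V(w)}{2k\lambda}-M\Big\|\le\eta .$$

*Proof.* Direct differentiation gives the gradient, and also
$$\langle z,\nabla^2V(w)z\rangle_m=\sum_l\frac2{p_l}\Big\|\frac1m\sum_iz^i_la^i-\Big(\frac1m\sum_iz^i_l\Big)x^l\Big\|^2 .$$
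On $U$ we have $|kp_l-1|\le\delta/16$ and $\|x^l\|^2\le2kV_0\le(\delta/16)^2\lambda$. The first vector inside the norm has squared length $\langle z_l,Qz_l\rangle_m\le\lambda\|z_l\|_m^2$. The second has length at most $(\delta/16)\sqrt\lambda\|z_l\|_m$. Hence
$$\Big|\frac{\langle z,\nabla^2V(w)z\rangle_m}{2k\lambda}-\langle z,Mz\rangle_m\Big|\le\Big(\frac{16}{15}\cdot\frac\delta7+\frac\delta{15}\Big)\|z\|_m^2\le\eta\|z\|_m^2.\qquad□$$

### 3.2 The Approximation Guarantee

**Proposition 3.2 (The bad set is thin).** *Let $w(0),\tilde w(0)\in E$, and suppose that $z(0)=w(0)-\tilde w(0)$ satisfies $Mz(0)=z(0)$. Then $\|z(0)\|_m\le2/m^2$.*

*Proof.* Assume $z(0)\ne0$ and let $z(t)=w(t)-\tilde w(t)$. Let $S$ be the union of the two exceptional sets from Proposition 3.1, so that $|S|\le\delta m$. Let $P$ be the coordinate projection onto the indices in $S$, and put
$$f(t)=(I-P)z(t),\qquad g(t)=Pz(t),\qquad N=(I-P)M(I-P).$$
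Since $M^2\preceq M$, Assumption 1 gives
$$\|PM\|^2\le\|PMP\|=\|\Sigma_S\|/\lambda\le\eta.\tag{3.3}$$

*Step 1: the recursion.* Let $\Pi$ project each $\mathbb R^k$ block onto the vectors with zero sum. The map $P_\Delta$ is nonexpansive and ignores multiples of $(1,\dots,1)$. When its output is positive, it agrees with the projection onto the affine hull of $\Delta$. Integrate the Hessian along the segment between $w(t)$ and $\tilde w(t)$, which lies in $U$. For $1\le t<T$, Lemma 3.1.1 gives
$$\frac{\Pi(\nabla V(w(t))-\nabla V(\tilde w(t)))}{\alpha(t)}=h_t\big(Mz(t)+\omega(t)\big),\qquad\|\omega(t)\|_m\le\eta\|z(t)\|_m .$$
Consequently,
$$f(t+1)=f(t)+h_t\big(Nf(t)+r(t)\big),\qquad r(t)=(I-P)\big(Mg(t)+\omega(t)\big),\tag{3.4}$$
$$\|g(t+1)\|_m\le\|g(t)\|_m+h_t(\sqrt\eta+\eta)\|z(t)\|_m.\tag{3.5}$$

*Step 2: the first iterate.* Both runs use the same $x(0)$. Hence $f(1)=f(0)$ and $\|g(1)\|_m\le\|g(0)\|_m$. Since $g(0)=PMz(0)$, (3.3) gives $\|g(0)\|_m\le\sqrt\eta\|z(0)\|_m$. It follows that $\|f(1)\|_m^2\ge(1-\eta)\|z(0)\|_m^2$ and
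$$\langle f(1),Nf(1)\rangle_m=\|z(0)\|_m^2-2\|g(0)\|_m^2+\langle g(0),Mg(0)\rangle_m\ge(1-2\eta)\|z(0)\|_m^2 .$$
Writing $\nu_t=\nu(f(t))$, we obtain $\nu_1\ge1-2\eta$.

*Step 3: induction.* We claim that for $1\le t<T$,
$$\|g(t)\|_m\le10\sqrt\eta\,\|f(t)\|_m\qquad\text{and}\qquad\nu_t\ge\tfrac12.\tag{3.6}$$
Step 2 gives the case $t=1$. Suppose (3.6) holds up to time $t$. Then $\|z(t)\|_m\le1.01\|f(t)\|_m$, and (3.3) gives $\|r(t)\|_m\le\kappa\|f(t)\|_m$ with $\kappa=12\eta$. Lemma 2.2(i) yields
$$\|f(t+1)\|_m\ge(1+h_t/3)\|f(t)\|_m.\tag{3.7}$$
By (3.5), $\|g(t+1)\|_m\le10\sqrt\eta(1+h_t/3)\|f(t)\|_m$. This proves the first part of (3.6) at time $t+1$. For the second part, let $t+1<T$ and distinguish two cases.

If $\eta=10^{-4}(\log m)^{-1/2}$, then Lemma 2.2(ii) and the minimality of $T$ give
$$\nu_{t+1}\ge1-2\eta-18\kappa^2\log m\ge\tfrac12 .$$

If $\eta=10^{-4}\gamma$, let $(\mu,\mu+\gamma)\subset[\frac12,1]$ be free of eigenvalues of $\Sigma/\lambda$. The nonzero eigenvalues of $N$ are those of $(\Sigma-\Sigma_S)/\lambda$. By Weyl's inequality, none lies in $(\mu,\mu+\gamma-\eta)$. The Rayleigh quotient starts above $\mu+\gamma/2$. While it lies in $[\mu+\kappa,\mu+\gamma/2]$, it cannot decrease, by Lemma 2.2(iii). While it lies above this interval, it decreases by at most $9\kappa^2<\gamma/2-\kappa$ per step. Thus $\nu_{t+1}\ge\mu+\kappa\ge\frac12$.

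*Step 4: conclusion.* By (3.7) and (3.1),
$$\sqrt2\ge\|z(T)\|_m\ge m^2\|f(1)\|_m\ge m^2\sqrt{1-\eta}\,\|z(0)\|_m.\qquad□$$

**Theorem 1 (Quality of the KPALM output).** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-2k/m-3ke^{-2mb^2}$,*
$$V(w(t))>\frac{\delta^3}{2304\,k^4\,\tau}\qquad\text{for all }t\ge T .$$
*On this event the following bounds hold for $t\ge T$, with an absolute constant $c>0$.*

*(i) If $\alpha(t)\ge k\lambda$ for all $t\ge1$, then*
$$V(w(t))\ge\frac{c\,\delta^3}{k^4}\cdot\frac{V^*}{\log m}.$$
*For the choice $\alpha(t)=k\lambda$, $t\ge1$, we have $T\le4\log m+2$.*

*(ii) If $\alpha(t)=\alpha(0)2^{-t}$, then $V(w(t))\ge c\,\delta^3k^{-4}\,4^{-\sqrt{\log_2m}}\,V^*$.*

*Proof.* A coordinate of a uniform point of $\Delta$ is at most $s$ with probability at most $(k-1)s$. Hence $\Pr(\min_lw^i_l(0)\le3b)\le\delta/8$. By Hoeffding's inequality, (E1) or (E2) fails with probability at most $(2k+1)e^{-2mb^2}$.

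Choose $v\in\mathbb R^m$ with $Qv=\lambda v$ and $\|v\|_m=1$. Put $\bar z^i=v_i(e_1-e_2)/\sqrt2$ and $s=2/m^2$. Consider a chord of $\Delta^m$ parallel to $\bar z$, of length $L$ in the norm $\|\cdot\|_m$. By Proposition 3.2, it meets $E$ in a set of length at most $\min\{s,L\}$. This is exactly the length of the part of the chord on which $w+s\bar z\notin\Delta^m$. By Fubini's theorem,
$$\Pr(E)\le\Pr\big(w(0)+s\bar z\notin\Delta^m\big)\le\sum_i\frac{(k-1)s|v_i|}{\sqrt2}\le\frac{2k}m .$$
So $V(w(T))>V_0$ with the stated probability, and Lemma 2.1 extends this to all $t\ge T$.

Since $V^*\le k\lambda$, it remains to bound $2k\lambda\tau=\sum_{t=1}^{T-1}h_t$. In case (i) we have $h_t\le2$, so
$$\sum_{t=1}^{T-1}h_t\le6\sum_{t=1}^{T-1}\log(1+h_t/3)\le6\log(2m^2)\le18\log m .$$
When $h_t=2$, the bound on $T$ follows from (3.1).

In case (ii), let $t_0\ge1$ be the first index with $h_{t_0}\ge3$, so that $h_{t_0}<6$. Let $j=\lceil2\sqrt{\log_2m}\,\rceil$. The factors in (3.1) with $t_0\le t\le t_0+j$ have product at least $2^{j(j+1)/2}\ge m^2$. Hence $\sum_{t=1}^{T-1}h_t\le12\cdot2^j$. □

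## 4 Clustering: The Sub-Gaussian Case

A random vector $X$ with covariance $\Gamma\ne0$ is *$K$-sub-Gaussian* if $\|\langle X-\mathbb EX,u\rangle\|_{\psi_2}\le K\sqrt{u^T\Gamma u}$ for all $u$. Let $\Lambda=\|\Gamma\|$ and $r=\operatorname{tr}\Gamma/\Lambda$.

We use the following bound of Koltchinskii and Lounici [8, Theorem 9]. For $j$ independent centered copies of $X$ and any $s\ge1$, with probability at least $1-e^{-s}$,
$$\Big\|\frac1j\sum_{i=1}^jX^i(X^i)^T-\Gamma\Big\|\le C_K\Lambda\Big(\sqrt{\frac{r+s}j}+\frac{r+s}j\Big).\tag{4.1}$$

Define $\gamma_0$ from $\Gamma/\Lambda$ as $\gamma$ was defined from $\Sigma/\lambda$, and put $\eta_0=10^{-4}\max\{\gamma_0/2,(\log m)^{-1/2}\}$.

**Theorem 2 (Random samples).** *Fix $k$ and $K$. Let $\mathcal A$ consist of $m$ independent samples of a $K$-sub-Gaussian vector in $\mathbb R^n$. Run KPALM with a constant $\alpha\ge D^2\log m$, from a uniform $w(0)$ and from centers chosen among the data points independently of $w(0)$. Then*
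$$\lim_{t\to\infty}V(w(t))\ge c(k,K)\Big(\frac{\eta_0}{\log(1/\eta_0)}\Big)^3\frac{V^*}{\log m}$$
*with probability tending to one as $m\to\infty$, uniformly in $n$ and in the distribution. In particular, the fraction of $V^*$ attained is $\Omega(1/\log^3m)$. It is $\Omega(1/\log m)$ when $\gamma_0$ is bounded below.*

*Proof.* Constants may depend on $k$ and $K$, and all estimates below hold with probability tending to one. Assume $\mathbb EX=0$ and write $a^i=X^i-\bar X$. Expanding in an eigenbasis of $\Gamma$ gives $\mathbb E\|X\|^4\le C(\operatorname{tr}\Gamma)^2$. Let $c_1>0$ be a small constant.

*Case 1: $r\le c_1\eta_0^2m$.* The variable $\|\bar X\|^2$ has mean $\Lambda r/m$ and variance at most
$$m^{-3}\,\mathbb E\|X\|^4+2m^{-2}\operatorname{tr}\Gamma^2\le C\Lambda^2/m .$$
Hence $\|\bar X\|^2\le2c_1\eta_0^2\Lambda$. Together with (4.1) for $s=\sqrt m$, this gives $\|\Sigma-\Gamma\|\le\eta_0\Lambda$. By Weyl's inequality, $\lambda\ge\Lambda/2$ and $\gamma\ge(\gamma_0-2\eta_0)/(1+\eta_0)$. It follows that $\eta\ge\eta_0$.

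Let $\delta=c_2\eta_0/\log(1/\eta_0)$. There are at most $(e/\delta)^{\delta m}$ sets of size $\lfloor\delta m\rfloor$. Apply (4.1) to each of them with $s=2\delta m\log(e/\delta)$. For small $c_1$ and $c_2$, a union bound gives
$$\|\Sigma_S\|\le C\Lambda\Big(\delta\log\frac e\delta+\frac rm\Big)+2\delta\|\bar X\|^2\le\frac{\eta_0\Lambda}2\le\eta\lambda\qquad\text{for all }|S|\le\delta m .$$
So Assumption 1 holds. Since $\delta\log m\to\infty$, Assumption 2 and the inequality $\alpha\ge k\lambda$ hold for large $m$. Theorem 1(i) now gives the result.

*Case 2: $r>c_1\eta_0^2m$.* Here the random start is already good enough. By (4.1) with $s=m$,
$$\lambda\le C\Lambda(1+r/m)\le C\eta_0^{-2}\operatorname{tr}\Gamma/m .$$
The inequalities of Chebyshev and Markov give $\operatorname{tr}Q=\frac1m\sum_i\|X^i\|^2-\|\bar X\|^2\ge\frac12\operatorname{tr}\Gamma$. Thus $\operatorname{tr}Q/m\ge c\eta_0^2\lambda$.

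Condition on the data and let $Y(w)=\frac1m\sum_iw^i_1a^i$, so that $V(w)\ge\|Y(w)\|^2$. We have $\|Y(w(0))\|^2=\frac1m\xi^TQ\xi$, where the variables $\xi_i=w_1^i(0)-1/k$ are independent, centered and bounded. This quadratic form has mean $\operatorname{Var}(\xi_1)\operatorname{tr}Q/m$ and variance at most $C\lambda\operatorname{tr}Q/m^2$. By Chebyshev's inequality, $\|Y(w(0))\|\ge c\eta_0\sqrt\lambda$.

By (3.2), the first step changes $Y$ by at most $\sqrt{k\lambda}/\log m=o(\eta_0\sqrt\lambda)$. Therefore $V(w(1))\ge c\eta_0^2\lambda$, and Lemma 2.1 completes the proof. □

**Remark 1.** Consider a mixture of Gaussians with a common spherical covariance and weights at least $\pi_0$. It is $K$-sub-Gaussian with $K$ depending only on $\pi_0$. Its covariance has at most $1/\pi_0$ distinct eigenvalues, so $\gamma_0\ge\pi_0/2$. The fraction $\Omega(1/\log m)$ therefore holds for arbitrary means and in every dimension. We do not know whether it holds for all sub-Gaussian distributions.

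## 5 Back to KMEANS

### 5.1 A Separation Between the Methods

We consider datasets $a^i=(y_i,\xi^i)$ in which half of the labels $y_i$ equal $1$ and the other half equal $-1$. We assume that the matrix $G=(\frac1m\langle\xi^i,\xi^j\rangle)$ has absolute row sums at most $\theta\le10^{-5}$. After centering,
$$Q=\tfrac1myy^T+JGJ,\qquad J=I-\tfrac1m\mathbf 1\mathbf 1^T .$$
Thus $1\le\lambda\le1+\theta$, $\gamma=\frac12$ and $\|\Sigma_S\|\le|S|/m+\theta$. All these datasets satisfy Assumption 1 with $\delta=10^{-5}$. The partition by labels shows that $V^*\ge1$.

For $k=2$ we use the variables
$$s_i=w^i_1-w^i_2,\qquad\sigma=\frac1m\sum_is_i,\qquad q=\frac1m\sum_iy_is_i .$$
The averages of $s$ over the two label classes are $\sigma\pm q$, so $|q|+|\sigma|\le1$. For centered data the two centroids are $\pm\frac1m\sum_is_ia^i/(1\pm\sigma)$. Hence
$$V=\frac{\langle s,Qs\rangle_m}{1-\sigma^2}\le\frac{q^2}{1-\sigma^2}+\theta\le\frac{|q|}{1+|\sigma|}+\theta.\tag{5.1}$$
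The assignment step adds $(d_2^i-d_1^i)/\alpha(t)$ to $s_i$ and clips the result to $[-1,1]$. Substituting the centroids gives, for $t\ge1$,
$$s_i\leftarrow\operatorname{clip}\big(s_i+\hat h_t[(Qs)_i+\sigma V]\big),\qquad\hat h_t=\frac4{\alpha(t)(1-\sigma^2)}.\tag{5.2}$$

**Proposition 5.1 (KPALM finds a global optimum).** *There is an absolute constant $c>0$ with the following property. Let $k=2$ and $\theta\le c/\log m$, and suppose that Assumption 2 holds with $\alpha(t)\ge2\lambda$. With probability $1-O(1/m)$, KPALM reaches the partition by labels in finitely many steps and stays there. This partition is optimal.*

*Proof.* For small $c$, Theorem 1(i) gives $V(w(T))>11\theta$. By (5.1), $|q|>10\theta$, and by symmetry we may take $q>0$. We have $|(Qs)_i-qy_i|\le4\theta$, and (5.1) gives $|\sigma|V\le q/2+\theta$. Therefore
$$y_i[(Qs)_i+\sigma V]\ge q/2-5\theta>0 .$$
So every $y_is_i$ is nondecreasing from time $T$ on, and so is $q$. Since $\sum_t1/\alpha(t)=\infty$, we reach $s=y$ in finitely many steps.

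The same argument applies to a run started at a maximizer of $V$ and its centroids. That run ends at $\pm y$ without decreasing $V$, which proves optimality. □

We now give a dataset of this form on which the standard methods fail. Let $R\ge20$ be an integer, and let $m\ge\max\{60k,\,3\cdot10^6\}R$ be a multiple of $6R$. Take $m/3$ locations $(y_j,\rho_je_j)$ with balanced labels, and list each location three times. Let $\rho_j^2$ take each of the values $5(R+1),5(R+2),\dots,10R$ equally often. Then $\theta=30R/m$.

**Proposition 5.2 (Failure of seeding at data points).** *Choose $k$ seeds uniformly, or by the $D^2$ sampling of [3], or by the farthest-point rule used in [1]. With probability at least $1-4k^2/R$, KMEANS stops at a partition with $V\le31kR/m$, and Hartigan's method cannot improve this partition.*

*Proof.* We first show that, with the stated probability, the seeds occupy distinct locations and exactly one of them has the smallest $\rho$.

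Squared distances between distinct locations differ by a factor of at most two. Under uniform or $D^2$ sampling, a new seed therefore repeats an earlier value of $\rho$ with probability at most $4k/R$. Under the farthest-point rule, all seeds after the first have $\rho^2=10R$, because labels change squared distances by at most $4$. The first seed has a smaller $\rho$ with probability $1-1/R$.

On this event, every location that is not a seed is assigned to the seed with the smallest $\rho$. We obtain $k-1$ clusters of three identical points and one cluster $C$ with $|C|\ge m/2$.

Let $i\in C$. Its squared distance to the centroid of $C$ is at most $4+\rho_i^2+30R/|C|\le1.05\rho_i^2$. Its squared distance to any other center is at least $\rho_i^2+5R\ge1.5\rho_i^2$. All remaining points coincide with their centers. Hence KMEANS stops.

Moving $i$ out of $C$ saves at most $1.05\rho_i^2|C|/(|C|-1)$ and costs at least $\frac34\cdot1.5\rho_i^2$, which is larger. Moving any other point saves nothing. So Hartigan's method stops as well.

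Finally, the first coordinate contributes at most $6k/m$ to $V$. By Lemma 2.1, the other coordinates contribute at most $k\theta$. □

Taking $R$ of order $\log m$ gives the last row of the table in Section 1. For $k=2$, KPALM finds a global optimum on the same dataset, by Proposition 5.1.

### 5.2 Sharpness of the Guarantee

**Lemma 5.2.1 (A scalar recursion).** *Let $\theta>0$. Suppose that finitely many numbers $s_i(t)\in[-1,1]$ satisfy*
$$s_i(t+1)=\operatorname{clip}\big(s_i(t)+\hat h_t(\theta s_i(t)+\beta_t)\big),\qquad\hat h_t>0,\quad|\beta_t|\le\theta,\quad1\le t<t_1 .$$
*Suppose also that the empirical distribution function of the $s_i(1)$ is within $\zeta$ of the uniform one on $[-1,1]$. Put $u_1=1$ and $u_{t+1}=u_t/(1+\theta\hat h_t)$. Then the average of the $s_i(t_1)$ has absolute value at most*
$$2\zeta+\sum_{t<t_1}(u_t-u_{t+1})|\beta_t|/\theta .$$

*Proof.* Since $|\beta_t|\le\theta$, the increasing affine map inside the clip preserves both $[1,\infty)$ and $(-\infty,-1]$. All clipping can therefore be postponed to the end. This gives
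$$s_i(t_1)=\operatorname{clip}\Big(\frac{s_i(1)+\chi}{u_{t_1}}\Big),\qquad\chi=\sum_{t<t_1}(u_t-u_{t+1})\beta_t/\theta,\qquad|\chi|\le1-u_{t_1}.$$
Under the uniform distribution, this function of $s_i(1)$ has mean $\chi$. It is monotone with total variation $2$, so its empirical mean differs from $\chi$ by at most $2\zeta$. □

**Proposition 5.3 (Matching upper bounds).** *Let $k=2$ and $\xi^i=\sqrt{\theta m}\,e_i$. Let $w(0)$ be uniform, let $x(0)$ consist of two data points, and let $\alpha(0)\ge D^2$. In each case below, for large $m$ and with probability at least $1-4/m$, we have $V(w(t))\le2\theta V^*$ for all $t\ge1$.*

*(i) $\theta=3/\log m$, and the parameters $\alpha(t)>0$, $t\ge1$, are arbitrary, even adaptive.*

*(ii) $\theta=\exp(-\frac14\sqrt{\log m})$ and $\alpha(t)=\alpha(0)2^{-t}$.*

*(iii) $\theta=m^{-1/4}\log m$, and all steps with $t\ge1$ are KMEANS steps.*

*Proof.* Apart from the two seeds, the first step changes each $s_i$ by at most $4/D^2\le2/(\theta m)$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds by $2e^{-2js^2}$ the probability that an empirical distribution function of $j$ samples deviates by more than $s$. Hence, with probability at least $1-4/m$, both label classes satisfy the distributional hypothesis of Lemma 5.2.1 with $\zeta=2\sqrt{(\log m)/m}$.

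Here $G=\theta I$, so the bracket in (5.2) equals $\theta s_i+\beta$, where $\beta=\pm q+\sigma(V-\theta)$ on the two classes. Let $\mu_t=|q(t)|+|\sigma(t)|$, which is the larger of the two absolute class averages. By (5.1), $|\beta|\le\mu_t$, and it suffices to prove $\mu_t\le\theta$ for all $t$.

We have $\mu_1\le2\zeta$. If $\mu_t\le\theta$ for all $t<t_1$, then Lemma 5.2.1 and the discrete Gronwall inequality give
$$\mu_{t_1}\le2\zeta\prod_{t<t_1}\Big(1+\frac{u_t-u_{t+1}}\theta\Big).\tag{5.3}$$

In case (i), the product is at most $e^{1/\theta}=m^{1/3}$.

In case (ii), note that $(u_t-u_{t+1})/\theta\le\min\{\hat h_t,1/\theta\}$ and $4\le\alpha(t)\hat h_t\le5$. The steps with $\alpha(t)\ge1$ contribute at most $e^{10}$ to the product. The next $\lceil2\log_2(1/\theta)\rceil+1$ steps contribute at most $1+1/\theta$ each. After them $u_t\le\theta$, so all remaining steps together contribute at most $e$. For large $m$ the product is again at most $m^{1/3}$.

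In both cases (5.3) gives $\mu_{t_1}\le2\zeta m^{1/3}\le\theta$, which closes the induction.

In case (iii), the first KMEANS step sets $s_i=\operatorname{sign}(\theta s_i+\beta)$. Thus $\mu_2\le2\zeta+2\zeta/\theta<\theta$, and no point moves afterwards. □

**Proposition 5.4 (Assumption 1 cannot be dropped).** *Let $k=2$, let $a^i=\sqrt m\,e_i$ for $i<m$, and let $a^m=\sqrt m\,e_m+\frac m{10}e_0$. Start as in Proposition 5.3, with seeds other than $a^m$. With probability $1-O(1/m)$, we have $V(w(t))\le400V^*/m$ for all $t\ge1$ and all choices of the later parameters $\alpha(t)>0$.*

*Proof.* Isolating $a^m$ shows that $V^*\ge m/200$ for large $m$. Without the coordinate $e_0$ we would have $Q=J$. The bracket in (5.2) would then be $s_i+\sigma(V'-1)$, where $V'\in[0,1]$ is the variance explained in the remaining coordinates.

While $|\sigma|\le\frac12$, the $e_0$ coordinate of each center lies in $[0,\frac25]$. It therefore adds to the brackets with $i<m$ a common term of size at most $\frac1{25}$. So Lemma 5.2.1 applies to these points with $\theta=1$, $|\beta_t|\le|\sigma(t)|+\frac1{25}$ and $\zeta=2\sqrt{(\log m)/m}$. By induction, as in (5.3),
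$$|\sigma(t)|+\tfrac1{25}\le e\big(2\zeta+\tfrac1m+\tfrac1{25}\big)<\tfrac12\qquad\text{for all }t\ge1 .$$
Hence $V(w(t))\le1+\frac4{25}\le2$. □

## References

[1] The source thesis on KPALM and ε-KPALM, in particular Sections 3 and 6.

[2] Agmon, S., Nirenberg, L.: Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Comm. Pure Appl. Math. **20**, 207-229 (1967)

[3] Arthur, D., Vassilvitskii, S.: k-means++: the advantages of careful seeding. SODA (2007). For the sharp constant see [12].

[4] Bhaskara, A., Charikar, M., Manokaran, R., Vijayaraghavan, A.: On quadratic programming with a ratio objective. arXiv:1101.1710 (2011)

[5] Felzenszwalb, P., Lee, H.: Projected subgradient ascent for convex maximization. arXiv:2511.00741 (2025)

[6] Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., Jordan, M.I.: How to escape saddle points efficiently. ICML (2017)

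[7] Jin, C., Netrapalli, P., Jordan, M.I.: Accelerated gradient descent escapes saddle points faster than gradient descent. COLT (2018)

[8] Koltchinskii, V., Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. Bernoulli **23**, 110-133 (2017)

[9] Lederman, R.R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., Bendory, T.: The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936 (2026)

[10] Lu, Y., Zhou, H.H.: Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099 (2016)

[11] Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269-1283 (1990)

[12] Reddy, A.: The exact approximation ratio of k-means++. arXiv:2611.14573 (2026)

[13] Sabach, S., Teboulle, M., Voldman, S.: A smoothing alternating minimization-based algorithm for clustering with sum-min of Euclidean norms. Pure Appl. Funct. Anal. **3** (2018)

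[14] Steinhardt, J., Charikar, M., Valiant, G.: Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS (2018)

[15] Stöger, D., Soltanolkotabi, M.: Small random initialization is akin to spectral learning. NeurIPS (2021)

[16] Wu, Y., Zhou, H.H.: Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935 (2019)
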